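\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\qq}{\mathrm{q}}
\newcommand{\set}{\mathrm{s}}
\allowdisplaybreaks

\begin{document}
\title{Exact Stability Certificates for Coupled Grid-Forming Control on Lossless and Uniform-R/X Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one coupling term can remove the gain limits that network dynamics impose on grid-forming droop control. Each converter adds to its internal voltage a rotated derivative of that voltage, weighted by a common time constant $T>0$. We use balanced averaged models with ideal voltage actuation and operating points at the nominal frequency $\omega_0$. On lossless networks of any order and at any loading, the number of unstable eigenvalues is the number of negative eigenvalues of the power-flow Hessian plus twice the number of network resonances in $(\omega_0-1/T,\omega_0)$, provided none lies at an endpoint. If this band contains no resonance, the static test is necessary and sufficient for all gains, inertias and grid strengths, and the classical energy function extends to an exact Lyapunov function of the nonlinear model with all electromagnetic states. The same holds for RL networks with one known R/X ratio if $T>1/\omega_0$. For unloaded RL networks with non-uniform R/X ratios up to $\rho$, stability for all droop gains and line lengths is equivalent to $T\ge 1/\omega_0+\rho\tau_\pp$, where $\tau_\pp$ is the largest active power filter time constant. Finally, every linear frequency-droop controller without coupling is destabilized by a lossless network whose only resonances are at dc and at an arbitrarily high frequency.
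\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{uch} of power system stability theory treats the network as algebraic. For lossless networks this gives a complete picture: there is an energy function \cite{tsolas,schiffer}, and an operating point of droop-controlled converters is stable exactly when its Hessian is positive \cite{bacic}. Grid-forming (GFM) converters, however, are fast enough to interact with the electromagnetic dynamics of the network, and a statically stable operating point can then be unstable \cite{gross19,gorbunov21}.

H\"aberle, He, Huang, D\"orfler and Low \cite{source} account for these dynamics through local tuning rules. For RL lines with a small uniform R/X ratio $\rho$ and small angle differences, their rules bound the product of frequency droop and local grid strength by about $2\rho/5$. The admissible gains thus vanish as lines become short or lossless, and capacitors are covered only by simulation. They point to dense converter populations as a risk, and they propose coupled controllers as a way to reduce conservatism. This raises the question whether the limits are inherent in GFM operation or are caused by keeping the frequency and voltage channels apart.

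In this paper, we show that for lossless and uniform-R/X networks a simple coupling removes them. The droop laws produce an internal voltage $e$ as usual, and on a lossless network the converter applies
\begin{equation}\label{eq:intro}
v=e-\J T\dot e .
\end{equation}
Frequency then acts on the voltage magnitude, and the rate of change of the magnitude acts on the phase. We prove three results.
\begin{enumerate}
\item On lossless networks of any order we count the unstable eigenvalues exactly. If no resonance lies within $1/T$ below the nominal frequency, the static test is exact and the classical energy function extends to the full nonlinear model. A rotated version of \eqref{eq:intro} does the same on RL networks with a known uniform R/X ratio (Theorem~\ref{thm:main}).
\item On any damped passive network, no eigenvalue lies on the imaginary axis at a frequency of $1/T$ or more. We give a sufficient stability condition at loaded operating points, and a sharp local rule for unloaded lines with non-uniform R/X ratios and series compensation (Theorem~\ref{thm:lossy} and Corollary~\ref{cor:sharp}).
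\item Among linear controllers with frequency droop, no decoupled one is stable on all the lossless networks that \eqref{eq:intro} stabilizes. None, coupled or not, tolerates all resonances just below the nominal frequency (Theorem~\ref{thm:nec}).
\end{enumerate}

These results go beyond earlier work in several respects. The exact criterion of \cite{bacic} and the local conditions of \cite{niehues} use an algebraic network. The exact criterion of \cite{gorbunov21} includes RL dynamics, but needs uniform R/X and droop ratios. The certificates in \cite{source,saba,vorobev19,gorbunov26,vorobev26,hallinan} include line dynamics and heterogeneous devices, but are sufficient small-signal conditions. In particular, \cite{vorobev26} allows any line length and a range of R/X ratios for devices that pass a frequency-wise test, and it neglects shunt capacitance. The nonlinear results in \cite{gross19,subotic} require uniform RL lines and sufficiently slow controls. Other storage-based treatments of the electromagnetic dynamics are given in \cite{jiang,ji}.

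Compensating the line dynamics is not a new idea. It underlies derivative droop \cite{gross22}, dynamic power decoupling \cite{zhao} and flux-based control \cite{nurminen}. In our notation, cancelling the pole of an inductive line corresponds to $T=1/\omega_0$. Cancellation leaves that pole undamped if the line is lossless, and it concerns only one pole. We instead take $T$ larger. To our knowledge, the resulting storage identity for networks of arbitrary order, the eigenvalue count and the sharp rule are new. The weights in the identity are of Manley--Rowe type \cite{manley}. Our treatment of non-uniform losses uses frequency-dependent multipliers and a homotopy, as in \cite{vorobev19,vorobev26}.

Section~\ref{sec:found} collects two lemmas, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:cond} states the conditions and the results and proves the first two theorems. Section~\ref{sec:cases} evaluates examples, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

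\section{Foundations of Interconnected Systems}\label{sec:found}
\subsection{Preliminaries}
We write $\bar A$ for the entrywise conjugate of $A$ and $A^\star$ for its conjugate transpose. For a rational matrix, $N^\#(s):=\overline{N(\bar s)}$. The number of negative eigenvalues of a Hermitian matrix $H$ is $n_-(H)$. The right half plane is abbreviated RHP, and an eigenvalue is \emph{unstable} if it lies in the open RHP. Eigenvalues are counted with multiplicity. From now on time is measured in units of $1/\omega_0$, so the nominal frequency is $1$. At 50\,Hz one unit is 3.18\,ms.

\subsection{Counting Unstable Eigenvalues}
The first lemma is a version of the Kelvin--Tait--Chetaev theorem \cite{zajac} that allows a kernel.

\begin{lemma}\label{lem:inertia}
Let $F$ and $\mathcal H=\mathcal H^\top$ be real matrices with $\ker F=\ker\mathcal H$, and let $\mathcal D(w):=-w^\top\mathcal HFw\ge0$ for all $w$. Suppose that every solution of $\dot w=Fw$ with $\mathcal D(w(t))\equiv0$ is constant. Then $F$ has exactly $n_-(\mathcal H)$ unstable eigenvalues and no nonzero imaginary eigenvalue. A zero eigenvalue of $F$ is semisimple.
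\end{lemma}
\begin{proof}
The map $F$ and the forms $V_2(w)=\frac12w^\top\mathcal Hw$ and $\mathcal D$ descend to the quotient by $\ker F$. There $V_2$ is nondegenerate and $\dot V_2=-\mathcal D$. An imaginary or zero eigenvalue of the quotient map would give a nonzero periodic or constant solution in the quotient. Along it $V_2$ is periodic and nonincreasing, so $\mathcal D\equiv0$. Then $w$ is constant and lies in $\ker F$, a contradiction. The quotient map is therefore hyperbolic, which gives the claims about the imaginary axis.

On its stable subspace, $V_2(w(0))=\int_0^\infty\mathcal D\,dt>0$ for $w(0)\neq0$. Integrating backwards shows that $V_2$ is negative definite on the unstable subspace. The two subspaces are complementary, so the unstable one has dimension $n_-(\mathcal H)$.
\end{proof}

\subsection{Multipliers \& Homotopy}
\begin{lemma}\label{lem:hom}
Let $\Phi_0,\Phi_1$ be square rational matrices without poles in the closed RHP. Let $\Phi_1-\Phi_0$ be proper, let $\Phi_0^{-1}$ be strictly proper, and let $\Phi_0+\varepsilon I$ be invertible in the closed RHP for all $\varepsilon>0$. Suppose that for each real $\omega$ there is $\beta\in\mathbb C$ such that, for $a=0,1$ and all $\eta\ne0$,
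\[
\re\beta\ge0,\qquad \re\big(\beta\,\eta^\star\Phi_a(\J\omega)\eta\big)\ge0 ,
\]
where the first inequality is strict if $\omega=0$ and the second is strict if $\omega\neq0$. Then $\det\Phi_1(s)\ne0$ for $\re s\ge0$, $s\ne0$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. For $t\in[0,1]$, the matrix $(1-t)\Phi_0+t\Phi_1+\varepsilon I$ is invertible on the imaginary axis by the inequalities. It is invertible for large $|s|$, uniformly in $t$, by the properness assumptions. By the argument principle, the number of RHP zeros of its determinant does not depend on $t$, so it is zero. Letting $\varepsilon\to0$, Hurwitz's theorem excludes zeros of $\det\Phi_1$ in the open RHP. The strict inequality excludes nonzero imaginary ones.
\end{proof}

\section{Power System Model}\label{sec:model}
\subsection{Network Dynamics}
Converter $k\in\{1,\dots,n\}$ imposes the voltage $v_k\in\mathbb C$ and injects the current $i_k\in\mathbb C$, both in the dq frame that rotates at the nominal frequency. The network is any finite balanced RLC circuit whose admittance $Y(z)$ at the converter terminals is strictly proper, where $z$ is the Laplace variable of the stationary frame. This is the case if each converter sits behind an inductance. The circuit may contain filters, interior nodes, series and shunt capacitors, impedance loads, and any number of $\pi$-sections per line. By the positive real lemma \cite{anderson}, it has a realization
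\begin{equation}\label{eq:net}
\dot x=-Ax+C^\star v+f,\qquad i=Cx,\qquad A+A^\star\succeq0,
\end{equation}
with $x\in\mathbb C^m$ and $Y(\J+s)=C(sI+A)^{-1}C^\star$. Modes that are invisible at the terminals are left out, so $(C,A)$ is observable. The constant $f$ represents stiff sources at the nominal frequency. The network is \emph{islanded} if $f=0$.

\begin{definition}[Uniform Network]\label{def:uni}
A network is \emph{uniform} if it is of one of the following two types. In both, $A=\kappa\Sigma$ with $|\kappa|=1$ and $\Sigma$ Hermitian and invertible.
\begin{itemize}
\item[(L)] It is lossless and has no resonance at the nominal frequency. Then $\kappa=\J$. Each eigenvalue $\sigma$ of $\Sigma$ gives a pole of $Y$ at $\J\nu$ with $\nu=1-\sigma$. We call $\nu$ a \emph{resonance} and give it the multiplicity of $\sigma$.
\item[(R)] It consists of RL lines with a common ratio $\rho\ge0$. Then $A=(\rho+\J)I$, $\kappa=(\rho+\J)/\sqrt{1+\rho^2}$ and $\Sigma=\sqrt{1+\rho^2}\,I$.
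\end{itemize}
\end{definition}

Resonances are signed. Negative ones belong to the negative sequence, and $\nu=0$ is the dc offset mode of an inductive path. Type (R) is the network of \cite[eqs.~(5)--(7)]{source}, without the approximations made there afterwards.

\subsection{Grid-Forming Converter Dynamics}
Converter $k$ has an internal voltage $e_k=E_k\exp(\J\delta_k)$ with $E_k>0$, and we write $u_k=\ln E_k$. It runs the filtered droop laws
\begin{subequations}\label{eq:droop}
\begin{align}
\dot\delta_k&=\omega_k,\\
\tau_{\pp,k}\dot\omega_k&=-\omega_k-d_{\pp,k}(p_k-p_k^\set),\\
\tau_{\qq,k}\dot E_k&=E_k^\set-E_k-d_{\qq,k}(q_k-q_k^\set).
\end{align}
\end{subequations}
The gains and time constants are arbitrary positive numbers and may differ between converters. The superscript $\set$ marks set points.

\begin{definition}[Coupled Droop Control]
Given a common $T\ge0$ and a common $\kappa$ with $|\kappa|=1$, the converter uses \eqref{eq:droop} with
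\begin{equation}\label{eq:ctrl}
q_k+\J p_k=\kappa\,\bar e_k i_k,\qquad v_k=e_k+\bar\kappa T\dot e_k .
\end{equation}
\end{definition}

On uniform networks, $\kappa$ is that of Definition~\ref{def:uni}. In case (R) this is the customary rotation of the powers by the line angle. On all other networks we take $\kappa=\J$. Then $p_k,q_k$ are the ordinary powers at $e_k$, and
\begin{equation}\label{eq:impl}
v_k=\big[E_k(1+T\omega_k)-\J T\dot E_k\big]\exp(\J\delta_k).
\end{equation}
For $T=0$ this is the standard droop controller. No signal has to be differentiated, since \eqref{eq:droop} supplies $\omega_k$ and $\dot E_k$.

\begin{remark}
As in \cite{source}, the commanded voltage is applied without delay or limits. The coupling does not change the equilibria at the nominal frequency. It has a price away from that frequency: by \eqref{eq:impl}, a deviation of 0.2\% with $T=2$ changes the voltage magnitude by 0.4\%.
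\end{remark}

\subsection{Dynamic Power System Model}
The closed loop is the nonlinear system \eqref{eq:net}--\eqref{eq:ctrl}. Its equilibria, marked by the subscript $0$, are the operating points at the nominal frequency. We call one \emph{stable} if all eigenvalues of the linearization have negative real part, except for one simple zero in an islanded network. That zero belongs to the common rotation of all angles.

For a uniform network define
\begin{align}
W(e)&=\tfrac12(C^\star e+f)^\star\Sigma^{-1}(C^\star e+f),\nonumber\\
U(\delta,u)&=W(e)+\sum_k\Big[\frac{E_k-E_k^\set u_k}{d_{\qq,k}}-p_k^\set\delta_k-q_k^\set u_k\Big].\label{eq:U}
\end{align}
The function $U$ is the classical potential energy \cite{tsolas,schiffer}. Up to a constant, it depends on the network only through power-flow data. For instance, $W=\frac12e^\star Ke$ with $K=\kappa Y(\J)$ if $f=0$. The \emph{power-flow Hessian} at an equilibrium is $H=\nabla^2U$.

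\section{Stability Conditions}\label{sec:cond}
\subsection{Dynamic \& Static Conditions}
On a uniform network, the dynamics enter our conditions only through
\begin{equation}\label{eq:Q}
Q=TI-\Sigma^{-1},\qquad r=n_-(Q).
\end{equation}
In case (L), $r$ is the number of resonances in $(1-1/T,1)$, with $1/0=\infty$. The matrix $Q$ is invertible unless $1-1/T$ is a resonance. In particular, $Q\succ0$ for every $T>1$ if there is no subsynchronous resonance, that is, none in $(0,1)$. In case (R), $Q\succ0$ means $T\sqrt{1+\rho^2}>1$.

The \emph{static test} is
\begin{equation}\label{eq:static}
H\succ0\quad\text{(modulo the common rotation if $f=0$).}
\end{equation}
It involves neither $T$, nor the frequency droop gains, nor the time constants.

For other networks, write $Y(\J\nu)=G(\nu)-\J B(\nu)$ with Hermitian $G\succeq0$ and $B$. Each converter determines from its own operating point the number
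\[
\mu_k=\frac{1}{E_{0,k}^2}\Big[q_{0,k}+\frac{d_{\qq,k}}{E_{0,k}}\big(p_{0,k}^2+q_{0,k}^2\big)\Big].
\]
We ask for some $\varrho>0$ such that
\begin{subequations}\label{eq:lossy}
\begin{align}
\varrho\,\tau_{\pp,k}&\le T&&\text{for all }k,\label{eq:lossya}\\
B(\nu)-G(\nu)/\varrho&\succeq\diag(\mu_k)&&\text{for }|\nu-1|\le1/T.\label{eq:lossyb}
\end{align}
\end{subequations}
At no load, \eqref{eq:lossyb} says that the network has an R/X ratio of at most $\varrho$ near the nominal frequency. Under load it asks for a short-circuit margin. Evaluating it at $\nu=1$ on the vector $e_0$ shows that a loaded network can satisfy it only with a stiff source.

\subsection{Main Results}
\begin{theorem}[Uniform Networks]\label{thm:main}
Consider \eqref{eq:net}--\eqref{eq:ctrl} on a network of type (L) with $Q$ invertible, or of type (R) with $Q\succ0$.
\begin{enumerate}
\item[(i)] At every equilibrium, the linearization has exactly
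\[
n_-(H)+2r
\]
unstable eigenvalues and no nonzero imaginary eigenvalue. Zero is a semisimple eigenvalue of multiplicity $\dim\ker H$. The equilibrium is therefore stable if and only if $r=0$ and \eqref{eq:static} holds.
\item[(ii)] With $\zeta=\kappa x-\Sigma^{-1}(C^\star e+f)$, the function
\begin{equation}\label{eq:V}
V=U(\delta,u)+\sum_k\frac{\tau_{\pp,k}\omega_k^2}{2d_{\pp,k}}+\tfrac12\zeta^\star Q^{-1}\zeta
\end{equation}
is nonincreasing along every solution.
\item[(iii)] Let $r=0$, and let $\Omega$ be a compact connected component of a sublevel set $\{U\le c\}$. If $f=0$, assume $\sum_kp_k^\set=0$ and understand compactness modulo rotation. Every solution that starts with $(\delta,u)\in\Omega$ and $V\le c$ exists for all $t\ge0$, keeps $(\delta,u)$ in $\Omega$, and approaches the set of equilibria in $\Omega$.
\item[(iv)] If $r=0$, $p^\set=0$, $W\ge0$ and $E_k^\set+d_{\qq,k}q_k^\set>0$ for all $k$, then every solution approaches the set of equilibria.
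\end{enumerate}
\end{theorem}

Thus, when $r=0$, the sublevel sets used by classical direct methods remain valid with all network states present. The only correction is the last term of \eqref{eq:V}, which measures the electromagnetic transient. For $T=0$ on a lossless network, part (i) gives two unstable eigenvalues for every resonance below the nominal frequency, including those at dc. This explains why certificates for standard droop must become empty as $\rho\to0$.

Any sufficient condition for \eqref{eq:static} now certifies the dynamic model. The local inequality below is the one found for algebraic networks in \cite{niehues}; see also \cite{bacic}.

\begin{corollary}[Decentralized Certificate]\label{cor:local}
Consider an islanded uniform network with $Q\succ0$. Let $K$ be real, with off-diagonal entries $-b_{kl}\le0$ that form a connected graph. An equilibrium with $|\delta_{0,k}-\delta_{0,l}|<\pi/2$ on all edges is stable if, for each $k$,
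\begin{equation}\label{eq:local}
\frac1{2d_{\qq,k}}>\sum_{l\ne k}\frac{b_{kl}E_{0,l}}{\cos(\delta_{0,k}-\delta_{0,l})}-K_{kk}E_{0,k}.
\end{equation}
\end{corollary}

Condition \eqref{eq:local} plays the role of the static inequality (26a) of \cite{source}. The other seven inequalities in \cite[eqs.~(25), (26)]{source} are replaced by $Q\succ0$.

\begin{theorem}[Damped Passive Networks]\label{thm:lossy}
Consider \eqref{eq:net}--\eqref{eq:ctrl} with $\kappa=\J$, $T>0$ and $-A$ Hurwitz, linearized at any equilibrium.
\begin{enumerate}
\item[(i)] There is no eigenvalue $\J\omega$ with $|\omega|\ge1/T$.
\item[(ii)] If \eqref{eq:lossy} holds, all eigenvalues have negative real part, except possibly a semisimple eigenvalue at zero. The latter is absent if \eqref{eq:lossyb} is strict at $\nu=1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp Rule for Non-Uniform Lines]\label{cor:sharp}
Fix $T>0$, $\rho>0$ and $\gamma\in[0,1)$, with $T>1$ if $\gamma>0$. Put $\nu_*=1-1/T$ and $\chi=\nu_*-\gamma/\nu_*$, with $\chi=\nu_*$ if $\gamma=0$. Consider connected islanded networks, possibly with interior nodes, whose branches have impedances
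\[
l_b(z+\rho_b+\gamma_b/z),\quad l_b>0,\ \ 0<\rho_b\le\rho,\ \ 0\le\gamma_b\le\gamma .
\]
Let $\kappa=\J$, and let the equilibrium be at no load, with all $e_{0,k}$ equal. If
\begin{equation}\label{eq:sharp}
\rho\,\tau_{\pp,k}\le T\chi\quad\text{for all }k,
\end{equation}
it is stable on every such network, for all $d_{\pp,k}$, $d_{\qq,k}$ and $\tau_{\qq,k}$. Conversely, if $\rho\tau_\pp>T\chi$, then two identical converters with this $\tau_\pp$, joined by one such branch, have an unstable eigenvalue for suitable $d_\pp$ and $l_b$.
\end{corollary}

Here $\gamma_b$ is the degree of series compensation. For RL lines, \eqref{eq:sharp} reads $T\ge1+\rho\tau_{\pp,k}$. The rule contains no susceptance and no droop gain, so it is unaffected by the number of converters and their distances.

The last theorem shows that neither the coupling nor a forbidden band can be avoided. Consider any linear controller at no load and unit voltage. It sets the angle and magnitude deviations of $v$ to $-\Xi(s)[\Delta p\;\;\Delta q]^\top$, where $\Xi$ is a proper real-rational $2\times2$ matrix. We say that it has \emph{frequency droop} if $s\Xi(s)\to\diag(d_\pp,0)$ as $s\to0$, with $d_\pp>0$, and all other poles have negative real part. It is \emph{decoupled} if $\Xi$ is diagonal. Decoupled controllers include those of \cite{source} and derivative droop. A virtual resistance counts as a coupling.

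\begin{theorem}[Necessity]\label{thm:nec}
Join two identical converters with frequency droop by the lossless admittance $\varepsilon\big(1/z+z/(z^2+\nu^2)\big)$. The closed loop has an unstable eigenvalue for all sufficiently small $\varepsilon>0$ if
\begin{enumerate}
\item[(i)] the controller is decoupled and $\nu$ is sufficiently large, or
\item[(ii)] the controller is arbitrary and $\nu<1$ is sufficiently close to $1$.
\end{enumerate}
\end{theorem}

In both cases the branch is inductive at the nominal frequency, so the static test holds. In case (i), Theorem~\ref{thm:main} shows that \eqref{eq:ctrl} is stable for every $T>1$.

\subsection{Proof of Theorem~\ref{thm:main}}
The proof has four steps.

\subsubsection*{I. Coordinate Transformation}
The variable $\zeta$ is $\kappa$ times the deviation of $x$ from its quasi-stationary value. From \eqref{eq:net} and \eqref{eq:ctrl},
\[
\kappa\dot x=-\kappa\Sigma(\kappa x)+\kappa(C^\star e+f)+TC^\star\dot e=-A\zeta+TC^\star\dot e .
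\]
Subtracting $\Sigma^{-1}C^\star\dot e$ gives
\begin{equation}\label{eq:zeta}
\dot\zeta=-A\zeta+QC^\star\dot e,\qquad \kappa i=y+C\zeta,
\end{equation}
where $y=C\Sigma^{-1}(C^\star e+f)$. Since $dW=\re(y^\star de)$ and $de_k=e_k(du_k+\J\,d\delta_k)$, we have $\bar e_ky_k=\partial W/\partial u_k+\J\,\partial W/\partial\delta_k$. The droop laws become
\begin{subequations}\label{eq:closed}
\begin{align}
\frac{\tau_{\pp,k}}{d_{\pp,k}}\dot\omega_k&=-\frac{\omega_k}{d_{\pp,k}}-\frac{\partial U}{\partial\delta_k}-\im\big(\bar e_k(C\zeta)_k\big),\\
\frac{\tau_{\qq,k}E_k}{d_{\qq,k}}\dot u_k&=-\frac{\partial U}{\partial u_k}-\re\big(\bar e_k(C\zeta)_k\big).
\end{align}
\end{subequations}
As $A$ is invertible, the equilibria are exactly the points with $\omega=0$, $\zeta=0$ and $\nabla U=0$.

\subsubsection*{II. Storage Identity}
The matrix $Q^{-1}\Sigma$ is Hermitian, so \eqref{eq:zeta} yields
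\begin{equation}\label{eq:storage}
\frac{d}{dt}\tfrac12\zeta^\star Q^{-1}\zeta=\re\big((C\zeta)^\star\dot e\big)-(\re\kappa)\,\zeta^\star Q^{-1}\Sigma\zeta .
\end{equation}
Multiply the two equations \eqref{eq:closed} by $\omega_k$ and $\dot u_k$, respectively, and sum over $k$. The terms containing $C\zeta$ add up to $-\re((C\zeta)^\star\dot e)$ and cancel against \eqref{eq:storage}. Hence
\begin{equation}\label{eq:Vdot}
\dot V=-\sum_k\frac{\omega_k^2}{d_{\pp,k}}-\sum_k\frac{\tau_{\qq,k}E_k\dot u_k^2}{d_{\qq,k}}-(\re\kappa)\,\zeta^\star Q^{-1}\Sigma\zeta .
\end{equation}
In case (L), $\re\kappa=0$. In case (R), $\re\kappa\ge0$ and $Q^{-1}\Sigma\succ0$. This proves (ii).

\subsubsection*{III. Invariance Principle}
Suppose that $\dot V\equiv0$ along a solution. Then $\omega\equiv0$ and $\dot u\equiv0$, so $e$ is constant. By \eqref{eq:closed}, $C\zeta$ is constant, while $\dot\zeta=-A\zeta$ by \eqref{eq:zeta}. Thus $A\zeta$ is a solution of the free network equation with zero output. Observability gives $A\zeta=0$, so $\zeta=0$ and the solution is an equilibrium.

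If $r=0$, then $Q\succ0$ and $U\le V\le c$ along the solutions in (iii). By continuity, $(\delta,u)$ stays in the component $\Omega$, and $\omega$ and $\zeta$ stay bounded. For $f=0$ and $\sum_kp_k^\set=0$, both the dynamics and $V$ are invariant under $(\delta,\zeta)\mapsto(\delta+\alpha\mathbf 1,\exp(\J\alpha)\zeta)$, and we pass to the quotient. LaSalle's invariance principle \cite[Thm.~4.4]{khalil} now gives (iii).

Under the assumptions of (iv), $U$ is $2\pi$-periodic in each angle and tends to infinity as $\|u\|\to\infty$. With the angles taken on the torus, all sublevel sets of $V$ are compact. The same principle gives (iv).

\subsubsection*{IV. Eigenvalue Count}
Let $F$ be the Jacobian at an equilibrium, in the real coordinates $(\delta,u,\omega,\re\zeta,\im\zeta)$. There $\nabla V=0$. The Hessian $\mathcal H=\nabla^2V$ is block diagonal, with blocks $H$, $\diag(\tau_{\pp,k}/d_{\pp,k})$ and the real form of $Q^{-1}$. Therefore
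\[
n_-(\mathcal H)=n_-(H)+2r .
\]
By the linearizations of \eqref{eq:zeta} and \eqref{eq:closed}, $\ker F$ consists of the vectors with $\Delta\omega=0$, $\Delta\zeta=0$ and $(\Delta\delta,\Delta u)\in\ker H$. This is $\ker\mathcal H$.

The second-order terms of \eqref{eq:Vdot} show that $\mathcal D(w)=-w^\top\mathcal HFw$ is nonnegative. They also show that $\mathcal D\equiv0$ forces $\Delta\omega\equiv0$ and $\Delta\dot u\equiv0$ along a solution of the linearization. The argument at the start of Step III, applied to the linearized equations, shows that such a solution is constant. Lemma~\ref{lem:inertia} gives (i). \hfill$\blacksquare$

\begin{remark}
Equations \eqref{eq:zeta} and \eqref{eq:storage} do not use the droop laws. If $Q\succ0$, then for any controller that generates a continuously differentiable $e$, the dynamic network equals the algebraic network plus a passive system from $\dot e$ to $\kappa i$. For $T=0$, modes below the nominal frequency enter the storage with a negative sign. The coupling reverses that sign for all modes below $1-1/T$.
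\end{remark}

\subsection{Proof of Theorem~\ref{thm:lossy}}
\subsubsection*{I. Coordinate Transformation}
We complexify the linearization and use the variables $\eta_\pm=\Delta u\pm\J\Delta\delta$. Put $\mathsf E=\diag(e_0)$ and $S=\diag(q_0+\J p_0)$. Linearizing \eqref{eq:ctrl} and eliminating $x$ gives
\begin{align*}
\Delta q+\J\Delta p&=N(s)\eta_++S\eta_-,\\
\Delta q-\J\Delta p&=N^\#(s)\eta_-+\bar S\eta_+,\\
N(s)&=\J(1-\J Ts)\,\mathsf E^\star Y(\J+s)\mathsf E .
\end{align*}
The droop laws give $\Delta p=-g_\pp\Delta\delta$ and $\Delta q=-g_\qq\Delta u$, where $g_\pp$ and $g_\qq$ are diagonal with entries
\[
g_{\pp,k}=\frac{s(\tau_{\pp,k}s+1)}{d_{\pp,k}},\qquad g_{\qq,k}=\frac{E_{0,k}(\tau_{\qq,k}s+1)}{d_{\qq,k}} .
\]
With $g=(g_\qq+g_\pp)/2$ and $h=(g_\qq-g_\pp)/2$, the closed loop is $\Phi_1(s)\eta=0$, where $\eta=(\eta_+,\eta_-)$ and
\begin{equation}\label{eq:Phi}
\Phi_0=\begin{bmatrix}g&h\\h&g\end{bmatrix},\qquad \Phi_1=\Phi_0+\begin{bmatrix}N&S\\\bar S&N^\#\end{bmatrix}.
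\end{equation}
The elimination is a Schur complement. Hence the characteristic polynomial is a nonzero constant times $\det(sI+A)\det(sI+\bar A)\det\Phi_1(s)$, and the kernel of the Jacobian has the dimension of $\ker\Phi_1(0)$. In the closed RHP, the eigenvalues are thus the zeros of $\det\Phi_1$.

Conjugating $\Phi_a(s)$ and swapping its blocks gives $\Phi_a(\bar s)$. It therefore suffices to consider $s=\J\omega$ with $\omega\ge0$; for $\omega<0$ we use the conjugate multiplier. Put $e_+=\mathsf E\eta_+$, $e_-=\mathsf E\bar\eta_-$ and
\[
b_\pm=e_\pm^\star B(1\pm\omega)e_\pm,\qquad \ell_\pm=e_\pm^\star G(1\pm\omega)e_\pm\ge0 .
\]
Then $X:=\eta^\star\Phi_1(\J\omega)\eta$ equals
\begin{align}
X={}&2\Delta u^\star g_\qq\Delta u+2\Delta\delta^\star g_\pp\Delta\delta+2\re(\eta_+^\star S\eta_-)\nonumber\\
&+(1+T\omega)(b_++\J\ell_+)+(1-T\omega)(b_--\J\ell_-).\label{eq:X}
\end{align}
The first two terms are $\eta^\star\Phi_0(\J\omega)\eta$.

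\subsubsection*{II. High Frequencies}
For $\omega\ge1/T$, both loss terms contribute nonnegatively to $\im X$. So
\[
\im X\ge2\omega\sum_k\Big[\frac{E_{0,k}\tau_{\qq,k}}{d_{\qq,k}}|\Delta u_k|^2+\frac{|\Delta\delta_k|^2}{d_{\pp,k}}\Big]>0
\]
for $\eta\ne0$. This proves (i). The same bound holds for $\Phi_0$, so the multiplier $\beta=-\J$ serves for both matrices.

\subsubsection*{III. Low Frequencies}
For $0\le\omega<1/T$, take $\beta=\varrho-\J$ and put $t=T\omega$ and $a_k=E_{0,k}/(2d_{\qq,k})$. From \eqref{eq:X}, $\re(\beta X)=2\omega X_1+\varrho X_2$ with
\begin{align*}
X_1={}&\sum_k\Big[\frac{E_{0,k}\tau_{\qq,k}}{d_{\qq,k}}|\Delta u_k|^2+\frac{1-\varrho\tau_{\pp,k}\omega}{d_{\pp,k}}|\Delta\delta_k|^2\Big],\\
X_2={}&\sum_ka_k|\eta_{+,k}+\eta_{-,k}|^2+2\re(\eta_+^\star S\eta_-)\\
&+(1+t)(b_++\ell_+/\varrho)+(1-t)(b_--\ell_-/\varrho).
\end{align*}
By \eqref{eq:lossya}, $X_1$ is positive definite. By \eqref{eq:lossyb} and $\ell_+\ge0$, $X_2$ is bounded below by a sum of forms in $(\eta_{+,k},\eta_{-,k})$ with matrices
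\[
\begin{bmatrix}a_k+(1+t)m_k&a_k+S_{kk}\\ a_k+\bar S_{kk}&a_k+(1-t)m_k\end{bmatrix},\qquad m_k=\mu_kE_{0,k}^2 .
\]
The definition of $\mu_k$ says that $a_k+2m_k=|a_k+S_{kk}|^2/a_k$. At $t=\pm1$ these matrices therefore have nonnegative diagonal and zero determinant. They are affine in $t$, so they are positive semidefinite for $|t|\le1$. Hence $X_2\ge0$, and
\begin{equation}\label{eq:low}
\re(\beta X)\ge2\omega X_1 .
\end{equation}
The same bound holds for $\Phi_0$, for which only the first sum in $X_2$ is present.

\subsubsection*{IV. Homotopy \& the Origin}
The matrix $\Phi_0$ is unitarily similar to $\diag(g_\qq,g_\pp)$. Its inverse is strictly proper, and $g_{\qq,k}+\varepsilon$ and $g_{\pp,k}+\varepsilon$ are Hurwitz polynomials. Moreover, $N$ is proper because $Y$ is strictly proper. By Lemma~\ref{lem:hom}, the closed RHP contains no eigenvalue other than zero.

By \eqref{eq:low}, $\|\Phi_1(\J\omega)^{-1}\|=O(1/\omega)$ as $\omega\downarrow0$, so $\Phi_1^{-1}$ has at most a simple pole at zero. The local Smith form then shows that $\det\Phi_1$ vanishes there to order $\dim\ker\Phi_1(0)$. A zero eigenvalue is thus semisimple. If \eqref{eq:lossyb} is strict at $\nu=1$, then $X_2$ is positive definite at $\omega=0$, and $\Phi_1(0)$ is invertible. \hfill$\blacksquare$

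\section{Analytical Case Studies}\label{sec:cases}
The following examples evaluate the conditions at 50\,Hz. They involve no simulation.

\subsection{Case Study I: Three-Bus System}
The three-bus example of \cite{source} has $\rho=0.05$, a self-susceptance of 5\,pu at each bus, and voltages between 0.9 and 1.1\,pu. Its certificate, which assumes negligible angle differences, requires a frequency droop below about 0.33\%. Take the same RL network with equal angles and use \eqref{eq:ctrl} with $T$ of at least 3.2\,ms. The right-hand side of \eqref{eq:local} is less than $1$. Corollary~\ref{cor:local} therefore certifies all $d_{\qq,k}\le0.5$, with arbitrary frequency droops and time constants.

\subsection{Case Study II: Series Compensation}
A lossless line with impedance $l(z+\gamma/z)$, $0<\gamma<1$, has the resonances $\pm\sqrt\gamma$. Consider a loaded operating point that passes the static test, and let $T>1$. By Theorem~\ref{thm:main}, it is stable if $T>1/(1-\sqrt\gamma)$, and it has exactly two unstable eigenvalues if $T<1/(1-\sqrt\gamma)$. For 50\% compensation the threshold is 10.9\,ms, whatever the gains.

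\subsection{Case Study III: Non-Uniform Losses}
Let $\tau_\pp=0.1$\,s, and let the R/X ratios of an unloaded RL network range up to 0.05. The threshold of Corollary~\ref{cor:sharp} is $T=8.2$\,ms.

For a loaded example, connect one converter to a stiff source through $0.015+0.3\J$\,pu, and take $T=3$ (9.5\,ms) and $\varrho=0.095$. Then \eqref{eq:lossya} holds, and $B-G/\varrho>1$ on $[2/3,4/3]$. With $E_0=1$ and $d_\qq=0.05$, Theorem~\ref{thm:lossy} certifies every operating point with $p_0^2+q_0^2\le1$ and $q_0\le0.95$, for any $d_\pp$ and $\tau_\qq$.

\section{Conclusion}\label{sec:concl}
One common time constant in the voltage reference makes the static stability test exact, and extends the classical energy function to the full dynamics, on uniform RL networks and on lossless networks without resonances in a band below the nominal frequency. No decoupled linear droop controller achieves this. On unloaded non-uniform lines, the gain limits are replaced by a sharp bound on the active power filter time constant.

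Loaded islanded networks with non-uniform losses are covered only by Theorem~\ref{thm:lossy}(i), and we do not claim a stability certificate for them. Actuation delay, current limits, unequal values of $T$ and mixed populations with synchronous machines also remain open.

\begin{thebibliography}{99}
\bibitem{tsolas} N. Tsolas, A. Arapostathis, and P. Varaiya, ``A structure preserving energy function for power system transient stability analysis,'' \emph{IEEE Trans. Circuits Syst.}, vol. 32, 1985.
\bibitem{schiffer} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, ``Conditions for stability of droop-controlled inverter-based microgrids,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{bacic} I. Ba\v{c}i\'c \emph{et al.}, ``A graph-theoretic view on the small-signal stability of inverter-based power grids,'' arXiv:2607.08260, 2026.
\bibitem{gross19} D. Gro\ss, M. Colombino, J.-S. Brouillon, and F. D\"orfler, ``The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
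\bibitem{gorbunov21} A. Gorbunov \emph{et al.}, ``Identification of stability regions in inverter-based microgrids,'' arXiv:2111.01028, 2021.
\bibitem{source} V. H\"aberle, X. He, L. Huang, F. D\"orfler, and S. Low, ``Decentralized parametric stability certificates for grid-forming converter control,'' arXiv:2503.05403, 2025.
\bibitem{niehues} J. Niehues, R. Delabays, A. B\"uttner, and F. Hellmann, ``Small-signal stability of power systems with voltage droop,'' arXiv:2411.10832, 2024.
\bibitem{saba} D. Saba and D. Gro\ss, ``Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics,'' arXiv:2601.19000, 2026.
\bibitem{vorobev19} P. Vorobev, S. Chevalier, and K. Turitsyn, ``Decentralized stability rules for microgrids,'' in \emph{Proc. Amer. Control Conf.}, 2019.
\bibitem{gorbunov26} A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, ``Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids,'' arXiv:2602.09150, 2026.
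\bibitem{vorobev26} P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, ``Plug-and-play stability certificates compliant with black-box models of devices,'' arXiv:2609.26510, 2026.
\bibitem{hallinan} L. Hallinan and I. Lestas, ``Decentralised plug-and-play stability conditions for AC grids---Part I,'' arXiv:2609.07315, 2026.
\bibitem{subotic} I. Suboti\'c, D. Gro\ss, M. Colombino, and F. D\"orfler, ``A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{jiang} X. Jiang, ``Shifted dissipativity and rotor-angle feedback for orbital stability of power networks,'' arXiv:2604.25738, 2026.
\bibitem{ji} F. Ji, L. Gao, and L. Yang, ``From rigid to adiabatic: Canonical regularization of AC networks via action-angle variables,'' arXiv:2608.29129, 2026.
\bibitem{gross22} D. Gro\ss, ``Compensating network dynamics in grid-forming control,'' in \emph{Proc. Allerton Conf.}, 2022.
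\bibitem{zhao} F. Zhao, X. Wang, and T. Zhu, ``Power dynamic decoupling control of grid-forming converter in stiff grid,'' \emph{IEEE Trans. Power Electron.}, vol. 37, no. 8, pp. 9073--9088, 2022.
\bibitem{nurminen} T. Nurminen \emph{et al.}, ``Observer-based power-synchronization control for grid-forming converters,'' in \emph{Proc. IEEE PowerTech}, 2023.
\bibitem{manley} J. M. Manley and H. E. Rowe, ``Some general properties of nonlinear elements---Part I. General energy relations,'' \emph{Proc. IRE}, vol. 44, 1956.
\bibitem{zajac} E. E. Zajac, ``The Kelvin--Tait--Chetaev theorem and extensions,'' \emph{J. Astronaut. Sci.}, vol. 11, 1964.
\bibitem{anderson} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\appendices
\section{Proof of Corollary~\ref{cor:local}}
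We drop the subscript $0$ and write $\delta_{kl}=\delta_k-\delta_l$. Then
\[
W=\tfrac12\sum_kK_{kk}E_k^2-\sum_{k<l}b_{kl}E_kE_l\cos\delta_{kl}.
\]
Put $w_{kl}=\Delta u_k+\Delta u_l$. Differentiating twice and completing the square on each edge shows that the quadratic form of $H$ is
\begin{align*}
&\sum_{k<l}b_{kl}E_kE_l\Big[\cos\delta_{kl}\,(\Delta\delta_{kl}+w_{kl}\tan\delta_{kl})^2-\frac{w_{kl}^2}{\cos\delta_{kl}}\Big]\\
&\quad+\sum_k\Big(2K_{kk}E_k^2+\frac{E_k}{d_{\qq,k}}\Big)\Delta u_k^2 .
\end{align*}
Since $w_{kl}^2\le2\Delta u_k^2+2\Delta u_l^2$, condition \eqref{eq:local} makes this form nonnegative, and it vanishes only if $\Delta u=0$ and $\Delta\delta_{kl}=0$ on all edges. By connectivity, \eqref{eq:static} holds, and Theorem~\ref{thm:main}(i) applies. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:sharp}}
\subsubsection*{Sufficiency}
Every branch has resistance, so every mode visible at the terminals is damped and $-A$ is Hurwitz. Condition \eqref{eq:sharp} implies $\chi>0$ and $\nu_*>0$. Put $\varrho=\rho/\chi$, so that \eqref{eq:lossya} holds. Let terminal voltages $w$ at a frequency $\nu\ge\nu_*$ drive the branch currents $i_b$. Tellegen's theorem gives
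\[
w^\star Y(\J\nu)w=\sum_bl_b\big[\rho_b-\J(\nu-\gamma_b/\nu)\big]|i_b|^2 .
\]
Since $\nu-\gamma_b/\nu\ge\chi\ge\rho_b/\varrho$, condition \eqref{eq:lossyb} holds with $\mu_k=0$. Theorem~\ref{thm:lossy}(ii) applies.

It remains to show that $\ker\Phi_1(0)$ has dimension one. If $\Phi_1(0)\eta=0$, then $X_2=0$. As $S=0$, all terms of $X_2$ are nonnegative, so $\Delta u=0$. The first block row of \eqref{eq:Phi} then gives $Y(\J)\Delta\delta=0$. By the last display no branch carries current, so $\Delta\delta$ is constant by connectivity.

\subsubsection*{Necessity}
Take $e_0=\mathbf 1$ and one branch with impedance $2\varepsilon Z(z)$, where $Z(z)=z+\rho+\gamma/z$. On antisymmetric perturbations, \eqref{eq:Phi} has scalar blocks, and $\det\Phi_1=0$ becomes
\[
(\varepsilon g+\hat N)(\varepsilon g+\hat N^\#)=\varepsilon^2h^2,\qquad \hat N(s)=\frac{\J(1-\J Ts)}{Z(\J+s)} .
\]
At $s_*=-\J/T$, the function $\hat N$ has a simple zero with derivative $T/(\rho+\J\chi)$, and $\hat N^\#$ is finite and nonzero. The implicit function theorem gives a root
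\[
s=s_*-\varepsilon g(s_*)(\rho+\J\chi)/T+O(\varepsilon^2).
\]
Since $g_\pp(s_*)=-(\tau_\pp/T+\J)/(Td_\pp)$, its real part is
\[
\varepsilon\Big[\frac{\rho\tau_\pp-T\chi}{2T^3d_\pp}+c_\qq\Big]+O(\varepsilon^2),
\]
where $c_\qq$ does not depend on $d_\pp$. If $\rho\tau_\pp>T\chi$, choosing first $d_\pp$ and then $\varepsilon$ small makes it positive. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:nec}}
Let $\eta_\pm$ now refer to the terminal voltage, and put $\pi_\pm=\Delta q\pm\J\Delta p$. The controller reads $\eta_+=-\xi\pi_+-\psi\pi_-$ and $\eta_-=-\psi^\#\pi_+-\xi^\#\pi_-$, where $\psi$ is a linear combination of the entries of $\Xi$ and
\[
\xi=\tfrac12\big[\Xi_{11}+\Xi_{22}+\J(\Xi_{12}-\Xi_{21})\big]=\frac{d_\pp}{2s}+O(1)
\]
as $s\to0$. On antisymmetric perturbations, the network gives $\pi_+=\varepsilon M\eta_+$ and $\pi_-=\varepsilon M^\#\eta_-$, with
\[
M(s)=2\J\Big[\frac1z+\frac z{z^2+\nu^2}\Big]_{z=\J+s}.
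\]
Thus every RHP solution of
\[
(1+\varepsilon\xi M)(1+\varepsilon\xi^\#M^\#)=\varepsilon^2\psi\psi^\#MM^\#
\]
is an eigenvalue. Let $\nu>0$ with $\nu\ne1,2$. At $s_\pm=\J(\pm\nu-1)$, the function $M$ has simple poles with residue $\J$, and all other factors are analytic. Multiplying by $s-s_\pm$ and applying the implicit function theorem gives roots $s_\pm-\J\varepsilon\xi(s_\pm)+O(\varepsilon^2)$. Their real parts are
\[
\varepsilon\im\xi(s_\pm)+O(\varepsilon^2).
\]

(i) If $\Xi$ is diagonal, then $\xi$ has real coefficients, and $\im\xi(\J\omega)$ is an odd rational function of $\omega$. It is not identically zero, because of the pole at the origin. It therefore has a fixed nonzero sign for large positive $\omega$, and the opposite sign for large negative $\omega$. For large $\nu$, one of the two numbers $\im\xi(s_\pm)$ is positive.

(ii) As $\nu\uparrow1$, we have $\im\xi(s_+)=d_\pp/(2(1-\nu))+O(1)>0$. \hfill$\blacksquare$

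\end{document}
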